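Claude

*Autonomous unpublished manuscript*

★

# Objective Bayesianism and the Price of an Unknown Weighting

★

**Abstract**

Landes and Williamson showed that, for each inclusive weighting $g$ of the partitions of a finite state space, worst-case expected logarithmic loss is minimised by maximising $g$-entropy. The optimal belief function depends on $g$. We determine how close a single belief function can come to being optimal for all $g$ at once. We take weightings to sum to one, and we consider the worst closed convex body of evidence on a language with $n$ propositional variables. The unavoidable excess loss is then $n+O(1)$ bits over all inclusive weightings and $\log_2 n+O(1)$ over those that are refined. Symmetry takes a cube root: the excess is $\Theta(n^{1/3})$ over the symmetric inclusive weightings and $\Theta((\log n)^{1/3})$ over those that are also refined. The lower bounds cover non-probabilistic belief functions. All four upper bounds are met by one calibrated, language invariant inference process.

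No process that picks the unique maximiser of a fixed entropy achieves the cube roots. Over the symmetric inclusive weightings, any process satisfying the principle of Obstinacy has worst-case excess loss at least $n/12-O(1)$, and that of standard entropy maximisation is $n/4+O(\log n)$.

**Contents**

§1 Introduction · §2 Regret · §3 Unavoidable regret · §4 Achievable regret · §5 Comparison with entropy maximisation · §6 Discussion

## §1 Introduction

An objective Bayesian makes three demands of an agent's degrees of belief.

**Probability.** They are to form a probability function.

**Calibration.** That function is to lie in the convex set $\mathbb E$ generated by the chance functions that her evidence leaves open.

**Equivocation.** Within $\mathbb E$, it is to be sufficiently non-committal.

Landes and Williamson (2013), henceforth LW, derive these demands from the aim of controlling worst-case expected loss. They score a belief function by its logarithmic loss on each partition of the states, and they combine the scores by means of a weighting $g$ of the partitions. Their Theorem 24 says that if $g$ is *inclusive*, so that no proposition is ignored, then the worst-case score is minimised just by the member of (closed) $\mathbb E$ with greatest $g$-entropy.

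Different weightings recommend different belief functions. LW narrow the field to weightings that are also *symmetric* and *refined*, while leaving open whether other inclusive weightings are appropriate. They admit any calibrated function that does well enough under *some* appropriate weighting. Their Theorem 39 obtains the standard entropy maximiser as a limit of such functions, and they prefer it on grounds of language invariance.

An agent with no reason to favour one weighting would want to do well under *every* appropriate weighting. In this paper we ask how far LW's result can be strengthened in that direction. The *regret* of a belief function under $g$ is the amount by which its worst-case score exceeds the least possible worst-case score. The *price* of a class of weightings is the least bound on regret that can be guaranteed throughout the class, whatever the evidence. With $n$ propositional variables, closed convex evidence, weights that sum to one and losses in bits, we obtain the following worst-case regrets.

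| Inclusive weightings | Price | Any obstinate process | Standard maximum entropy |
|---|---|---|---|
| all | $n+O(1)$ | $\ge n-O(1)$ | $n+O(1)$ |
| refined | $\log n+O(1)$ | $\ge\log n-O(1)$ | $\log n+O(1)$ |
| symmetric | $\Theta(n^{1/3})$ | $\ge n/12-O(1)$ | $n/4+O(\log n)$ |
| symmetric and refined | $\Theta((\log n)^{1/3})$ | $\ge\frac14\log n-O(1)$ | $\log n+O(1)$ |

A process is *obstinate* if it keeps its belief function whenever new evidence fails to exclude that function. Any process that picks the unique maximiser of a fixed function is obstinate.

The connection between entropy and minimax loss goes back to Topsøe (1979) and was extended to general losses by Grünwald and Dawid (2004). In both, the loss is given. Landes and Williamson (2015) carry their argument over to predicate languages and recover the standard entropy maximiser under restrictions on the evidence and the weightings. There the evidence is held fixed as ever larger sublanguages are considered, whereas our bounds are uniform in the evidence.

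The aim of serving many objectives at once is familiar elsewhere. Goel and Meyerson (2006) approximate symmetric concave objectives on a convex set simultaneously, within a factor logarithmic in the dimension. Here such a factor is as large as the entropies themselves. Kleinberg et al. (2023) and Frongillo et al. (2026) study sequential forecasts that do well under many proper losses. As far as we know, the regret due to an unknown weighting of partitions has not been determined before. We credit the techniques that we borrow where they are used.

In §2 we define regret and relate $g$-entropy to the sizes of the blocks that $g$ favours. In §3 we prove the lower bounds, and in §4 we construct a process that meets them. In §5 we turn to entropy maximisation, and in §6 we discuss the consequences.

The key results are these. Theorem 9 gives the cube-root lower bounds. Theorem 18 gives the matching upper bounds, and Theorem 19 collects the four prices. Theorem 20 shows that Obstinacy is incompatible with the cube roots. Theorem 21 finds the regret of standard entropy maximisation, including its leading constant.

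## §2 Regret

### §2.1. Scores, regret and inference processes

Let $\Omega$ be the set of the $N=2^n$ states of a propositional language with $n$ variables. Let $\Pi$ be the set of partitions of $\Omega$ into non-empty propositions, called *blocks*. We omit the empty proposition, which contributes to no score. The block of $\pi$ that contains $\omega$ is written $\pi(\omega)$. Logarithms are to base 2, $x^+=\max\{x,0\}$, and $\operatorname{Ex}$ denotes expectation.

A *belief function* $B$ assigns numbers in $[0,1]$ to propositions in such a way that $\sum_{F\in\pi}B(F)\le1$ for every $\pi\in\Pi$. The set $\mathbb B$ of these functions includes LW's normalised belief functions and their convex combinations. It also includes the set $\mathbb P$ of probability functions. We write $\delta_\omega$ for the point mass at $\omega$ and $U_A$ for the uniform distribution on $A\subseteq\Omega$. Throughout, $\mathbb E$ is a non-empty closed convex subset of $\mathbb P$.

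A *weighting* is a probability distribution $g$ on $\Pi$. LW allow any total weight; taking it to be one merely fixes the unit of loss. With $\omega\sim P$ and $\pi\sim g$ independent, the *$g$-score* and the *$g$-entropy* are
$$S_g(P,B)=\operatorname{Ex}\,[-\log B(\pi(\omega))],\qquad H_g(P)=S_g(P,P).$$
We put $H_g(\mathbb E)=\max_{P\in\mathbb E}H_g(P)$. The weighting $g_\Omega$ that is concentrated on the partition into singletons gives the standard score $S_\Omega$ and the standard entropy $H$.

**Definition 1** (*Classes of weightings*). A weighting $g$ is *inclusive* if every non-empty proposition is a block of some partition of positive weight. It is *symmetric* if it is invariant under permutations of $\Omega$. It is *refined* if $g(\pi')\ge g(\pi)$ whenever $\pi'$ refines $\pi$. Let $\mathscr G_{\rm inc}$ be the class of inclusive weightings, let $\mathscr G_{\rm sym}$ and $\mathscr G_{\rm ref}$ consist of its symmetric and its refined members, and let $\mathscr G_0=\mathscr G_{\rm sym}\cap\mathscr G_{\rm ref}$.

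We shall use four standard facts. The first three hold for each partition separately, and hence for every weighting. By the log sum inequality,
$$S_g(P,B)\ge H_g(P)\qquad(P\in\mathbb P,\ B\in\mathbb B).\tag{1}$$
Since probability functions are monotone,
$$S_g(P,Q)\le S_\Omega(P,Q)\qquad(P,Q\in\mathbb P).\tag{2}$$
For a mixture of probability functions $Q_i$ with coefficients $\lambda=(\lambda_i)$,
$$H_g\Big(\sum_i\lambda_iQ_i\Big)\le H(\lambda)+\sum_i\lambda_iH_g(Q_i).\tag{3}$$
By Jensen's inequality, the right side of (3) is at most $\log\sum_i2^{H_g(Q_i)}$. Finally, the standard entropy maximiser $P^\dagger$ of $\mathbb E$ satisfies
$$S_\Omega(P,P^\dagger)\le H(P^\dagger)\qquad(P\in\mathbb E).\tag{4}$$
This is due to Topsøe (1979), and it is also a special case of Lemma 11 below.

For inclusive $g$, LW's Theorem 24 and its proof give $\min_B\sup_{P\in\mathbb E}S_g(P,B)=H_g(\mathbb E)$. This is the benchmark against which we measure a belief function.

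**Definition 2** (*Regret and price*). The *regret* of $B$, and the *price* of a class $\mathscr G$, are
$$R_g(B,\mathbb E)=\sup_{P\in\mathbb E}S_g(P,B)-H_g(\mathbb E),\qquad \rho_n(\mathscr G)=\sup_{\mathbb E}\ \inf_{B\in\mathbb B}\ \sup_{g\in\mathscr G}R_g(B,\mathbb E).$$

Regret is non-negative by (1).

**Definition 3** (*Inference process*). An *inference process* $I$ selects a member $I(\mathbb E)$ of each $\mathbb E$, on each language. Its worst-case regret is
$$\rho_n(\mathscr G;I)=\sup_{\mathbb E}\ \sup_{g\in\mathscr G}R_g(I(\mathbb E),\mathbb E).$$
It may satisfy the following principles (Paris and Vencovská, 1990; Paris, 1994), which we apply to convex sets as in LW's Appendix B.3.

- *Renaming*: $I$ commutes with permutations of $\Omega$.
- *Open-mindedness*: $I(\mathbb E)(F)>0$ whenever $P(F)>0$ for some $P\in\mathbb E$.
- *Continuity*: $I$ is continuous in the Hausdorff (Blaschke) metric.
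- *Language invariance*: if $\mathbb E'$ consists of all extensions of members of $\mathbb E$ to a larger language, then $I(\mathbb E')$ extends $I(\mathbb E)$.
- *Obstinacy*: if $I(\mathbb E)\in\mathbb E'\subseteq\mathbb E$, then $I(\mathbb E')=I(\mathbb E)$.

Clearly $\rho_n(\mathscr G)\le\rho_n(\mathscr G;I)$. We write $\mathrm{ME}$ for the process $\mathbb E\mapsto P^\dagger$.

### §2.2. Block sizes

By a *random $\kappa$-set around $\omega$* we mean a set drawn uniformly from the subsets of $\Omega$ that have size $\kappa$ and contain $\omega$. Given a symmetric weighting $g$, put
$$K=|\pi(\omega)|,\qquad Z=\log K\in[0,n].$$
By symmetry, $K$ is independent of $\omega$. Conditional on $\omega$ and on $K=\kappa$, the block $\pi(\omega)$ is a random $\kappa$-set around $\omega$.

The next lemma says that a symmetric $g$-entropy is, to within a bit, an expected truncated surprisal. Estimates of this kind are familiar from random binning (see Han, 2003).

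**Lemma 4** (*Truncation*). *If $Q\in\mathbb P$ and $F$ is a random $\kappa$-set around a fixed $\omega$, then*
$$\operatorname{Ex}[-\log Q(F)]\ \ge\ -\log\big(Q(\omega)+\kappa/N\big)\ \ge\ \min\{-\log Q(\omega),\,n-\log\kappa\}-1.\tag{5}$$
*If $g$ is symmetric and $\omega\sim P$, then*
$$\big|H_g(P)-\operatorname{Ex}\min\{-\log P(\omega),\,n-Z\}\big|\le1.$$

**Proof:** Each state other than $\omega$ lies in $F$ with probability $(\kappa-1)/(N-1)\le\kappa/N$. So $\operatorname{Ex}Q(F)\le Q(\omega)+\kappa/N$, and Jensen's inequality gives the first part of (5). The second part holds because $x+y\le2\max\{x,y\}$.

Averaging (5) with $Q=P$ gives the lower estimate of $H_g(P)$. For the upper estimate, apply (1) to $B=(P+U_\Omega)/2$, which satisfies $B(\pi(\omega))\ge\frac12\max\{P(\omega),K/N\}$. □

**Lemma 5** (*Refined weightings have small blocks*). *If $g$ is refined, then $\operatorname{Ex}|\pi(\omega)|\le n+1$ for each fixed $\omega$.*

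**Proof:** Consider the pairs $(\pi,A)$ with $\omega\in A\subseteq\pi(\omega)$. Send such a pair to the partition $\pi'$ obtained by splitting $\pi(\omega)$ into $A$ and the remainder, if any. Then $g(\pi)\le g(\pi')$.

Given $\pi'$, we have $A=\pi'(\omega)$, and $\pi$ is either $\pi'$ or the result of merging $A$ with one other block. So $\pi'$ comes from at most $N$ pairs. Hence $\sum_\pi g(\pi)2^{|\pi(\omega)|-1}\le N$, and Jensen's inequality gives the claim. □

Thus a symmetric weighting can vary $Z$ over a range of length $n$, while a weighting in $\mathscr G_0$ is in effect confined to a range of length about $\log n$. The price will turn out to be of the order of the cube root of this length.

### §2.3. Weightings of a single scale

We need weightings that concentrate $Z$ near a prescribed value. We use a random urn scheme in the manner of Stam (1983).

**Definition 6** (*Scale weighting*). Let $0\le z\le n$ be an integer and let $m_0=2^{n-z}$. Draw an integer $M\ge m_0$ with $\Pr(M=m)=p_m:=2^{m_0-m-1}$. Label the states independently and uniformly from $\{1,\dots,M\}$, and partition them by their labels. The distribution of this partition is $g_z$.

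**Lemma 7.** *The weighting $g_z$ belongs to $\mathscr G_{\rm sym}$. It has $\operatorname{Ex}K\le2^{z+1}$, and for all $P\in\mathbb P$, with $\omega\sim P$,*
$$\big|H_{g_z}(P)-\operatorname{Ex}\min\{-\log P(\omega),\,n-z\}\big|\le3.\tag{6}$$
*If $n\ge14$ and $z\le\log n-1$, then $g_z\in\mathscr G_0$.*

**Proof:** Symmetry is clear, and every partition has positive weight because $M$ is unbounded. We have $\operatorname{Ex}K\le1+N/m_0\le2^{z+1}$. Since $\sum_\omega1/|\pi(\omega)|=|\pi|\le M$ and $\operatorname{Ex}M=m_0+1$, we also have $\operatorname{Ex}[1/K]\le2^{1-z}$. Therefore
$$\operatorname{Ex}|Z-z|\le\log\operatorname{Ex}\big[K2^{-z}+2^z/K\big]\le2,$$
and (6) follows from Lemma 4.

For the last claim, apply the labelling to any $N'\le N$ states. A given partition of them into $b$ blocks has probability
$$w(b)=\sum_{m\ge m_0}p_m\,m(m-1)\cdots(m-b+1)\,m^{-N'}.$$
The term of $w(b+1)$ with index $m+1$ equals the term of $w(b)$ with index $m$, multiplied by
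$$\frac{m+1}{2}\Big(1+\frac1m\Big)^{-N'}\ \ge\ 2^{n-z-1}e^{-2^z}\ \ge\ \frac{2^n}{n\,e^{n/2}}.$$
This is at least 1 for $n\ge14$. So $w$ is non-decreasing in $b$, and taking $N'=N$ shows that $g_z$ is refined. □

## §3 Unavoidable regret

### §3.1. Weightings that need not be symmetric

Without symmetry the problem is simple, and the standard entropy maximiser is optimal up to an additive constant.

**Proposition 8.** *For $n\ge14$,*
$$n-1\le\rho_n(\mathscr G_{\rm inc})\le\rho_n(\mathscr G_{\rm inc};\mathrm{ME})\le n,$$
$$\log n-3\le\rho_n(\mathscr G_{\rm ref})\le\rho_n(\mathscr G_{\rm ref};\mathrm{ME})\le\log(n+1).$$

**Proof:** Let $P\in\mathbb E$. By (2), (4) and the chain rule for entropy,
$$S_g(P,P^\dagger)\le H(P^\dagger)\le H_g(P^\dagger)+\operatorname{Ex}\log|\pi(\omega)|,$$
where $\omega\sim P^\dagger$. The last term is at most $n$. For refined $g$ it is at most $\log(n+1)$, by Lemma 5.

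For the lower bounds take $\mathbb E=\mathbb P$. Given $B\in\mathbb B$, choose $\omega$ with $B(\{\omega\})\le2^{-n}$. If $g$ gives weight only to partitions that have $\{\omega\}$ as a block, then $S_g(\delta_\omega,B)\ge n$, while $H_g(\mathbb P)\le\log\operatorname{Ex}|\pi|$.

Putting all the weight on $\{\{\omega\},\Omega\setminus\{\omega\}\}$ gives regret at least $n-1$. Alternatively, partition $\Omega\setminus\{\omega\}$ by the labelling of Definition 6, with $z=\lfloor\log n\rfloor-1$. This weighting is refined, by the proof of Lemma 7 with $N'=N-1$. It has $\operatorname{Ex}|\pi|\le m_0+2\le2^{n-z+1}$, so the regret is at least $z-1\ge\log n-3$.

To make either weighting inclusive, mix in a fraction $\epsilon$ of the uniform weighting on $\Pi$. This keeps the second weighting refined, and it lowers each bound by at most $2\epsilon n$. Now let $\epsilon\to0$. □

### §3.2. Symmetric weightings

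A symmetric weighting cannot single out a state. It can, however, single out a chance function by the distribution of its surprisal. We shall construct $2^d$ chance functions with disjoint supports, each of which is favoured by its own weighting. Any belief function must neglect one of them, at a cost of order $d$.

The construction needs a range of scales of length of order $d^3$. It perturbs a monotone function along a hypercube, as is done in lower bounds for the estimation of monotone densities (Birgé, 1987).

**Theorem 9** (*Cube-root lower bound*). *Let $n\ge14$. Let $\mathscr G=\mathscr G_{\rm sym}$ and $L=n$, or let $\mathscr G=\mathscr G_0$ and $L=\lfloor\log n\rfloor-1$. There is a polytope $\mathbb E\subseteq\mathbb P$ such that for every $B\in\mathbb B$ there is some $g\in\mathscr G$ with*
$$R_g(B,\mathbb E)\ge\frac{L^{1/3}}{61}-3.$$

**Proof:** In both cases $g_z\in\mathscr G$ for $0\le z\le L$, by Lemma 7. The claim is trivial if $L<131$. Otherwise let $d\ge1$ be the largest power of 2 with $131d^3\le L$.

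*Step 1: distributions of scales.* Put $\ell=32d^2$ and $y_i=d+(2i-1)\ell$ for $1\le i\le2d$. The cells $[y_i-\ell,y_i+\ell]$ have disjoint interiors and lie in $[d,d+128d^3]$. For $\sigma\in\{0,1\}^d$ let
$$\Gamma(\sigma)=\{2j-\sigma_j:1\le j\le d\}.$$
Define a distribution $\mu_\sigma$ on the integers as follows. Choose a cell $i$ uniformly. If $i\in\Gamma(\sigma)$, return $y_i$. Otherwise return $y_i-\ell$ or $y_i+\ell$ with equal probability. The mean of $\mu_\sigma$ does not depend on $\sigma$.

Let $Y\sim\mu_\sigma$ and $Y'\sim\mu_\tau$ be independent, with cells $i$ and $i'$. The conditional expectation of $\max\{Y,Y'\}$ is

- $y_{\max\{i,i'\}}$, if $i\ne i'$;
- $y_i$, if $i=i'\in\Gamma(\sigma)\cap\Gamma(\tau)$;
- $y_i+\ell/2$, if $i=i'\notin\Gamma(\sigma)\cap\Gamma(\tau)$.

The third value is the same whether one or both of the variables are spread to the endpoints. Now $|\Gamma(\sigma)\cap\Gamma(\tau)|=d-\Delta(\sigma,\tau)$, where $\Delta$ is Hamming distance. Hence, for some $\beta$ independent of $\sigma$ and $\tau$,
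$$\operatorname{Ex}\max\{Y,Y'\}=\beta+\frac{\ell/2}{(2d)^2}\,\Delta(\sigma,\tau)=\beta+4\Delta(\sigma,\tau).\tag{7}$$

*Step 2: the evidence.* For each $y$ in the support of $\mu_\sigma$, take $\mu_\sigma(y)2^{n-y}$ new states and give each of them probability $2^{y-n}$. This number of states is an integer, because $\mu_\sigma(y)$ is a multiple of $1/(4d)$ and $n-y\ge3d^3-d\ge\log(4d)$. We obtain a probability function $Q_\sigma$ under which $n+\log Q_\sigma(\omega)$ has distribution $\mu_\sigma$.

Since $y\ge d$, the support of $Q_\sigma$ has at most $2^{n-d}$ states. So the $2^d$ supports can be chosen pairwise disjoint. Let $\mathbb E$ be the convex hull of the $Q_\sigma$.

*Step 3: the weightings.* For $\tau\in\{0,1\}^d$ put
$$g^\tau=\tfrac12g_\Omega+\tfrac12\sum_z\mu_\tau(z)\,g_z.$$
As $g_\Omega$ is symmetric and refined, $g^\tau\in\mathscr G$. By (6), $H_{g^\tau}(Q_\sigma)$ is within $3/2$ of
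$$\tfrac12(n-\operatorname{Ex}Y)+\tfrac12\big(n-\operatorname{Ex}\max\{Y,Y'\}\big).$$
So by (7) there is some $\gamma$, independent of $\sigma$ and $\tau$, such that
$$\big|H_{g^\tau}(Q_\sigma)-\gamma+2\Delta(\sigma,\tau)\big|\le\tfrac32.\tag{8}$$
It follows from (3) that
$$H_{g^\tau}(\mathbb E)\le\gamma+\tfrac32+\log\sum_\sigma4^{-\Delta(\sigma,\tau)}=\gamma+\tfrac32+d\log\tfrac54\le\gamma+\tfrac32+\tfrac d3.$$

*Step 4: the neglected chance function.* Let $B\in\mathbb B$. Its values on singletons sum to at most 1. So for some $\tau$, its values on the singletons in the support of $Q_\tau$ sum to at most $2^{-d}$. The log sum inequality gives $S_\Omega(Q_\tau,B)\ge H(Q_\tau)+d$. Applying (1) to the other half of $g^\tau$, and then (8), we find
$$S_{g^\tau}(Q_\tau,B)\ge H_{g^\tau}(Q_\tau)+\tfrac d2\ge\gamma-\tfrac32+\tfrac d2.$$
Thus $R_{g^\tau}(B,\mathbb E)\ge d/6-3$. Finally, $d>\frac12(L/131)^{1/3}$ and $12\cdot131^{1/3}<61$. □

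Note that $B$ was not assumed to be additive or calibrated. An agent cannot escape the bound by giving up either norm.

## §4 Achievable regret

We now construct a process that matches Theorem 9. By (5), a block of size $K$ cannot be expected to cost less than $-\log(B(\omega)+K/N)$ when $B$ is a probability function. Our process mixes two kinds of component. One kind keeps this idealised loss low. The other ensures that blocks really do receive belief of about $K/N$. The uniform distribution would do the second job, but it need not be calibrated.

### §4.1. The components

**Definition 10** (*Component process*). Let $k\ge1$ be an integer. Let $u:(0,\infty)\to\mathbb R$ be continuous, strictly decreasing and integrable near 0, and put $\psi(s)=\int_0^su$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $\Omega$. For $Q\in\mathbb P$ write
$$\bar Q=\frac Nk\sum_{i=1}^kQ(\omega_i),\qquad\Phi(Q)=\operatorname{Ex}\psi(\bar Q).$$
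Let $I_{k,u}(\mathbb E)$ be the maximiser of $\Phi$ on $\mathbb E$.

The function $\Phi$ is continuous. It is strictly concave because $\psi$ is strictly concave and each constant tuple $(\omega,\dots,\omega)$ has positive probability. So the maximiser exists and is unique. For $k=1$, it minimises an $f$-divergence from the uniform distribution in the sense of Csiszár (1967).

**Lemma 11.** *$I_{k,u}$ satisfies Renaming, Continuity and Language invariance. If $W=I_{k,u}(\mathbb E)$ and $P\in\mathbb E$, then*
$$\operatorname{Ex}[\bar P\,u(\bar W)]\le\operatorname{Ex}[\bar W\,u(\bar W)],\tag{9}$$
*where $u(0)=\lim_{s\downarrow0}u(s)$ and $0\cdot\infty=0$.*

**Proof:** Renaming holds because $\Phi$ is invariant under permutations. If $\mathbb E_r\to\mathbb E$, then every limit point of the maximisers on $\mathbb E_r$ lies in $\mathbb E$ and maximises $\Phi$ there. Uniqueness and compactness then give Continuity.

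Suppose that $Q'$ extends $Q$ to a larger language. Conditional on the restrictions of the sampled states to the smaller language, the expectation of $\bar Q'$ is $\bar Q$. So $\Phi(Q')\le\Phi(Q)$ by Jensen's inequality. Equality holds when $Q'$ divides each $Q(\omega)$ evenly among the extensions of $\omega$. The even extension of $W$ is therefore the maximiser on the larger language, which proves Language invariance.

The concave function $\epsilon\mapsto\Phi((1-\epsilon)W+\epsilon P)$ on $[0,1]$ is greatest at 0. So for $0<\epsilon<1$ its derivative satisfies
$$\operatorname{Ex}\big[(\bar P-\bar W)\,u\big((1-\epsilon)\bar W+\epsilon\bar P\big)\big]\le0,$$
where tuples with $\bar P=\bar W=0$ contribute nothing. This is a finite sum, and letting $\epsilon\downarrow0$ gives (9). □

Our calibrated substitutes for the uniform distribution are the processes
$$V_j=I_{2^j,u}\quad\text{with }u(s)=s^{-1/2}\qquad(j\ge0).$$
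To analyse them we use the following result.

**Lemma 12** (*Hoeffding, 1963, Theorem 4*). *Let $T$ and $T'$ be the sums of two random samples of the same size from a finite population of real numbers, drawn without and with replacement respectively. Then $\operatorname{Ex}f(T)\le\operatorname{Ex}f(T')$ for every continuous convex $f$.*

**Lemma 13.** *Let $2^j\le\kappa<2^{j+1}$ and $\kappa\le N$. Let $V=V_j(\mathbb E)$ and $P\in\mathbb E$. If $\omega\sim P$ and $F$ is a random $\kappa$-set around $\omega$, then*
$$\operatorname{Ex}\Big(\log\frac{\kappa}{N\,V(F)}\Big)^+\le2\log3.$$

**Proof:** Put $k=2^j$. By (9), $\operatorname{Ex}[\bar P\bar V^{-1/2}]\le\operatorname{Ex}\bar V^{1/2}\le(\operatorname{Ex}\bar V)^{1/2}=1$. Since the $\omega_i$ are exchangeable, we may replace $\bar P$ by $NP(\omega_1)$. This gives
$$\sum_\omega P(\omega)\operatorname{Ex}\Big[\Big(\frac Nk\Big(V(\omega)+\sum_{i=2}^kV(\omega_i)\Big)\Big)^{-1/2}\Big]\le1.$$
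In particular, $V(\omega)>0$ whenever $P(\omega)>0$. By Lemma 12, the inequality remains true if $\sum_{i=2}^kV(\omega_i)$ is replaced by $V(G)$, where $G$ is a uniformly random subset of $\Omega$ of size $k-1$.

Order $\Omega$ at random. Take $G$ to be the first $k-1$ states, and take $F$ to be $\omega$ together with the first $\kappa-1$ other states. These sets have the required distributions, and $G\cup\{\omega\}\subseteq F$. So $V(\omega)+V(G)\le2V(F)$.

As $\kappa\le2k$, the variable $\xi=\kappa/(NV(F))$ therefore has $\operatorname{Ex}\sqrt\xi\le2$. Hence $\operatorname{Ex}(\log\xi)^+\le2\operatorname{Ex}\log(1+\sqrt\xi)\le2\log3$. □

The other components are indexed by distributions $\nu$ of bounded support on $[0,\infty)$:
$$W_\nu=I_{1,u_\nu},\qquad u_\nu(s)=-\int\log(s+2^z)\,d\nu(z).$$
Only a few of them are needed, because of the following covering theorem (see also van der Vaart and Wellner, 1996, §2.7).

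**Lemma 14** (*Bronshtein, 1976*). *There is a constant $c_0$ such that, for $0<\epsilon\le1$, the convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ can be covered by at most $2^{c_0/\sqrt\epsilon}$ balls of radius $\epsilon$ in the supremum norm.*

**Lemma 15.** *For each integer $d\ge1$ there is a set $\mathscr N_d$ of at most $2^{2c_0d}$ distributions, independent of the language, with the following property. If $g$ is symmetric and $\operatorname{Ex}(Z-d^3)^+\le1$, then there is some $\nu\in\mathscr N_d$ such that, for every $\mathbb E$ and every $P\in\mathbb E$,*
$$\operatorname{Ex}\big[-\log\big(W(\omega)+K/N\big)\big]\le H_g(\mathbb E)+2d+4,$$
*where $W=W_\nu(\mathbb E)$ and $\omega\sim P$.*

**Proof:** Put $f_\nu(y)=\int\max\{y,z\}\,d\nu(z)$. If $\nu$ is supported on $[0,d^3]$, then $f_\nu$ is convex and 1-Lipschitz and maps this interval into itself. Moreover $f_\nu(y)=f_\nu(0)$ for $y\le0$, and $f_\nu(y)=y$ for $y\ge d^3$.

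Rescale to $[0,1]$ and apply Lemma 14 with $\epsilon=1/(2d^2)$. From each ball that contains some $f_\nu$, select one such $\nu$, and let $\mathscr N_d$ be the set of these. Then for every distribution $\nu'$ on $[0,d^3]$ there is some $\nu\in\mathscr N_d$ with $|f_{\nu'}-f_\nu|\le d$ on $\mathbb R$.

Let $\zeta$ be the distribution of $Z$, and choose $\nu$ in this way for the distribution of $\min\{Z,d^3\}$. By hypothesis, $|f_\zeta-f_\nu|\le d+1$. Since
$$\max\{y,z\}\le\log(2^y+2^z)\le\max\{y,z\}+1,$$
we have $|u_\zeta-u_\nu|\le d+2$ on $[0,\infty)$. Therefore
$$\begin{aligned}
\operatorname{Ex}[-\log(W(\omega)+K/N)]&=n+\sum_\omega P(\omega)\,u_\zeta(NW(\omega))\\
&\le n+\sum_\omega P(\omega)\,u_\nu(NW(\omega))+d+2\\
&\le n+\sum_\omega W(\omega)\,u_\nu(NW(\omega))+d+2\\
&\le n+\sum_\omega W(\omega)\,u_\zeta(NW(\omega))+2d+4\\
&\le H_g(W)+2d+4.
\end{aligned}$$
The third line is (9) with $k=1$, and the last follows from (5). Finally, $W\in\mathbb E$. □

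### §4.2. The mixture

We now mix over the nets, trading their accuracy against the logarithm of their size. This is a standard device in universal coding and density estimation (Yang and Barron, 1999).

**Definition 16** (*The mixed process*). Put $a_j=1/((j+1)(j+2))$, so that $\sum_{j\ge0}a_j=1$. Define
$$I^*=\frac13\,\mathrm{ME}+\frac13\sum_{j\ge0}a_jV_j+\frac13\sum_{d\ge1}\frac{a_{d-1}}{|\mathscr N_d|}\sum_{\nu\in\mathscr N_d}W_\nu.$$

**Proposition 17.** *$I^*$ is an inference process satisfying Renaming, Open-mindedness, Continuity and Language invariance.*

**Proof:** $I^*(\mathbb E)$ lies in $\mathbb E$ because $\mathbb E$ is closed and convex. Every component is covered by Lemma 11, since $\mathrm{ME}=I_{1,-\log}$. The coefficients depend on neither the language nor the evidence, and the series converges uniformly. So Renaming, Continuity and Language invariance pass to $I^*$. Open-mindedness follows from (4) and $I^*(\mathbb E)\ge P^\dagger/3$. □

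**Theorem 18** (*Cube-root upper bound*). *There is an absolute constant $c$ such that the following holds on every language. If $g$ is symmetric and $d\ge1$ is an integer with $\operatorname{Ex}(Z-d^3)^+\le1$, then $R_g(I^*(\mathbb E),\mathbb E)\le cd$ for every $\mathbb E$.*

**Proof:** Let $B=I^*(\mathbb E)$ and $P\in\mathbb E$. Take $W$ from Lemma 15. Its coefficient in $B$ is at least
$$\alpha=\frac1{3d(d+1)|\mathscr N_d|}.$$
Draw $\omega\sim P$ and $\pi\sim g$. Put $F=\pi(\omega)$, $J=\lfloor Z\rfloor$ and $V=V_J(\mathbb E)$. As $\alpha\le1/3$ and $a_J\le1$,
$$B(F)\ \ge\ \alpha a_J\big(W(\omega)+V(F)\big)\ \ge\ \alpha a_J\Big(W(\omega)+\frac KN\Big)\min\Big\{1,\frac{NV(F)}K\Big\}.$$

Take negative logarithms and then expectations. The four factors on the right contribute as follows.

- The first contributes at most $2c_0d+\log(3d(d+1))$.
- The second contributes at most $2\operatorname{Ex}\log(Z+2)\le2\log(d^3+3)$, since $\operatorname{Ex}Z\le d^3+1$.
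- The third contributes at most $H_g(\mathbb E)+2d+4$, by Lemma 15.
- The fourth contributes at most $2\log3$, by Lemma 13 applied conditionally on $K$.

So $S_g(P,B)\le H_g(\mathbb E)+cd$ for an absolute constant $c$. □

**Theorem 19** (*The price of an unknown weighting*). *As $n\to\infty$,*
$$\rho_n(\mathscr G_{\rm inc})=n+O(1),\qquad\rho_n(\mathscr G_{\rm ref})=\log n+O(1),$$
$$\rho_n(\mathscr G_{\rm sym})=\Theta(n^{1/3}),\qquad\rho_n(\mathscr G_0)=\Theta\big((\log n)^{1/3}\big).$$
*The same four estimates hold for $\rho_n(\,\cdot\,;I^*)$.*

**Proof:** The lower bounds are given by Proposition 8 and Theorem 9. Since $I^*(\mathbb E)\ge P^\dagger/3$, the regret of $I^*$ exceeds that of $\mathrm{ME}$ by at most $\log3$. With Proposition 8, this gives the first two upper bounds.

For $\mathscr G_{\rm sym}$, apply Theorem 18 with $d=\lceil n^{1/3}\rceil$. For $\mathscr G_0$, apply it with $d=\lceil(\log(n+1))^{1/3}\rceil$. The hypothesis holds in this case because Lemma 5 gives
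$$\operatorname{Ex}(Z-d^3)^+\le\operatorname{Ex}\log\Big(1+\frac K{n+1}\Big)\le1.\qquad\square$$

## §5 Comparison with entropy maximisation

The process $I^*$ averages the maximisers of many functions. One might hope to do as well by maximising a single well-chosen function, such as a $g$-entropy that spreads its weight over all scales. The next result rules this out.

**Theorem 20** (*The cost of Obstinacy*). *Every inference process $I$ that satisfies Obstinacy has*
$$\rho_n(\mathscr G_{\rm sym};I)\ge\frac n{12}-O(1),\qquad\rho_n(\mathscr G_0;I)\ge\frac{\log n}4-O(1),$$
*where the implied constants are absolute.*

**Proof:** Let $2\le z\le n-1$ be an integer, and put $t=n-z$ and $\theta=2t/(n+t)$. Suppose that $I$ has regret at most $r$ under both $g_0$ and $g_z$, for all evidence on this language.

Choose disjoint sets of states $A$, $D$ and $\{o\}$ with $|A|=2^t$ and $|D|=2^{n-1}$. Let $\mathbb E$ be the polytope with vertices
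$$\delta_a\quad(a\in A),\qquad(1-\theta)\delta_o+\theta\delta_b\quad(b\in D),$$
and let $B=I(\mathbb E)$.

Let $g\in\{g_0,g_z\}$, let $P$ be a vertex, and let $\mathbb E'$ be the segment from $B$ to $P$. By Obstinacy, $I(\mathbb E')=B$. Since $H_g(P)\le1$, (3) gives
$$H_g(\mathbb E')\le\log\big(2^{H_g(B)}+2\big)\le H_g(B)+2.$$
Hence $S_g(P,B)\le H_g(B)+r+2$. The score is linear in $P$, so this holds for all $P\in\mathbb E$. By (1),
$$H_g(\mathbb E)\le H_g(B)+r+2\qquad(g\in\{g_0,g_z\}).\tag{10}$$

We now show that no member of $\mathbb E$ comes close to maximising both entropies. The set $\mathbb E$ contains $U_A$ and $(1-\theta)\delta_o+\theta U_D$. So (6) gives
$$H_{g_z}(\mathbb E)\ge t-3,\qquad H_{g_0}(\mathbb E)\ge\theta(n-1)-3\ge\theta n-4.$$
Any member of $\mathbb E$, and in particular $B$, has the form
$$\lambda Q_A+(1-\lambda)\theta Q_D+(1-\lambda)(1-\theta)\delta_o,$$
where $Q_A$ and $Q_D$ are probability functions supported on $A$ and $D$. By (2), both entropies of $Q_A$ are at most $t$, and $H_{g_0}(Q_D)\le n$. By (6), $H_{g_z}(Q_D)\le t+3$. So (3) and the choice of $\theta$ give
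$$H_{g_0}(B)+H_{g_z}(B)\le2\log3+2t\lambda+(1-\lambda)\theta(n+t+3)\le2t+7.$$

Adding the two instances of (10), we obtain $2(r+2)\ge\theta n-t-14$. That is,
$$r\ge\frac{tz}{2(n+t)}-9.$$
For $n\ge14$, take $z=\lfloor n/2\rfloor$ in the case of $\mathscr G_{\rm sym}$ and $z=\lfloor\log n\rfloor-1$ in the case of $\mathscr G_0$. Lemma 7 places $g_0$ and $g_z$ in the required class, and the stated bounds follow. □

For standard entropy we can find the leading constants.

**Theorem 21** (*Regret of standard entropy maximisation*). *For $n\ge14$,*
$$\frac n4-8\le\rho_n(\mathscr G_{\rm sym};\mathrm{ME})\le\frac n4+2\log n+6.$$
*Moreover, $\rho_n(\mathscr G_0;\mathrm{ME})=\log n+O(1)$.*

**Proof:** *Lower bounds.* Let $1\le z\le n-1$ be an integer, and put $t=n-z$ and $\theta=t/n$. Take a set $D$ of $2^{n-1}$ states and two further states $a$ and $o$. Let $\mathbb E$ be the segment from $\delta_a$ to $Q=(1-\theta)\delta_o+\theta U_D$.

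The endpoints have disjoint supports, so $P^\dagger(a)=1/(1+2^{H(Q)})$. As $H(Q)\ge\theta(n-1)\ge t-1$, we have $P^\dagger(a)\le2^{1-t}$. By (5), Jensen's inequality and Lemma 7,
$$S_{g_z}(\delta_a,P^\dagger)\ge-\log\big(2^{1-t}+\operatorname{Ex}K/N\big)\ge t-2.$$
By (3) and (6), $H_{g_z}(\mathbb E)\le\log3+\theta(t+3)\le t^2/n+5$. So the regret is at least $tz/n-7$. The choices $z=\lfloor n/2\rfloor$ and $z=\lfloor\log n\rfloor-1$ give the two lower bounds.

*Upper bounds.* The bound for $\mathscr G_0$ follows from Proposition 8. For $\mathscr G_{\rm sym}$, fix $\mathbb E$ and $P\in\mathbb E$, and write $X(\omega)=-\log P^\dagger(\omega)$ and $h=H(P^\dagger)$. For $1\le\kappa\le N$ and $Q\in\mathbb P$, let
$$s_\kappa(Q)=\operatorname{Ex}[-\log P^\dagger(F)],$$
where $F$ is a random $\kappa$-set around $\omega\sim Q$. For symmetric $g$,
$$S_g(P,P^\dagger)-H_g(\mathbb E)\le S_g(P,P^\dagger)-H_g(P^\dagger)=\operatorname{Ex}\big[s_K(P)-s_K(P^\dagger)\big].$$
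It therefore suffices to bound $s_\kappa(P)-s_\kappa(P^\dagger)$ for fixed $\kappa$. Now put $t=n-\log\kappa$.

For $\omega\sim P^\dagger$, Jensen's inequality gives $\operatorname{Ex}(X-n)^+\le\operatorname{Ex}\log(1+2^X/N)\le1$. Hence
$$\operatorname{Ex}\min\{X,n\}\ge h-1.\tag{11}$$
Since $\min\{X,t\}\ge(t/n)\min\{X,n\}$, (5) yields
$$s_\kappa(P^\dagger)\ge th/n-2.\tag{12}$$

Next we claim that
$$s_\kappa(P)\le\min\{h,t\}+2\log n+4.\tag{13}$$
By (4), $s_\kappa(P)\le\sum_\omega P(\omega)X(\omega)\le h$. So we may assume that $h>t+2\log n+4$. Put $b=2^{2-h}$ and $\Lambda=\{\omega:P^\dagger(\omega)\le b\}$. Outside $\Lambda$ we have $X<h-2$, so (11) gives $h-1\le h-2+nP^\dagger(\Lambda)$. Thus $P^\dagger(\Lambda)\ge1/n$.

Let $G$ be a uniformly random subset of $\Omega$ of size $\kappa$, and put $T=P^\dagger(G\cap\Lambda)$. The mean of $T$ is some $m\ge2^{-t}/n$. Its variance is at most $bm$, because the events of membership in $G$ are negatively correlated. Our assumption on $h$ gives $b/m\le1/(4n)$. By Chebyshev's inequality, $T\ge m/2$ except with probability at most $1/n$.

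Fix $\omega$. If $\omega\notin G$, replace a uniformly chosen member of $G$ by $\omega$; otherwise leave $G$ as it is. The result is a random $\kappa$-set $F$ around $\omega$. When $T\ge m/2$ we have $P^\dagger(F)\ge T-b\ge m/4$. In all cases $-\log P^\dagger(F)\le X(\omega)$. Averaging over $\omega\sim P$, we obtain
$$s_\kappa(P)\le t+\log n+2+h/n\le t+\log n+3,$$
which proves (13).

Finally, with $x=\min\{h,t\}$ we have $x-th/n\le x-x^2/n\le n/4$. Subtracting (12) from (13) completes the proof. □

## §6 Discussion

### §6.1. Summary

We have found how far LW's minimax theorem can be made independent of the weighting. Even over $\mathscr G_0$, the smallest class that they propose, no bound on regret holds for all languages. Symmetry nevertheless helps considerably, since it replaces the price by its cube root. The optimal orders are achieved by a calibrated probability function, so the Probability and Calibration norms cost at most a constant factor.

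These are statements about the worst evidence on large languages. We have not optimised the constants, and the explicit bound of Theorem 9 is positive only when $L$ runs into the millions. Nor do we claim that $I^*$ is efficiently computable.

### §6.2. Equivocation and Obstinacy

For a fixed inclusive weighting, having least worst-case loss is the same as having greatest entropy. This equivalence does not survive approximation. On the polytope of Theorem 20, with $z=\lfloor n/2\rfloor$, every calibrated function falls short of the maximum of one of two $g$-entropies by at least $n/12-O(1)$. Yet $I^*$ comes within $O(n^{1/3})$ of the least worst-case loss for both.

Obstinacy closes off this possibility. An obstinate process must keep its choice when the evidence shrinks to a segment ending at that choice. In the example, low regret on all these segments forces high entropy.

This bears on the case for standard entropy. An agent who wants to control loss under every weighting in $\mathscr G_{\rm sym}$ or $\mathscr G_0$, and who also wants language invariance, obtains an asymptotically better guarantee from $I^*$ than from $\mathrm{ME}$. If she insists on Obstinacy, then $\mathrm{ME}$ is close to the best that she can do. By Theorems 20 and 21, it is within a factor $3+o(1)$ of every obstinate process over $\mathscr G_{\rm sym}$, and within a factor $4+o(1)$ over $\mathscr G_0$.

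### §6.3. Questions for further research

We do not know whether $\rho_n(\mathscr G_{\rm sym})/n^{1/3}$ converges. The best leading constant for an obstinate process over $\mathscr G_{\rm sym}$ is also open; our results place it between $1/12$ and $1/4$. Finally, it would be interesting to know whether the Paris–Vencovská principles of Irrelevance, Relativisation and Independence are individually compatible with cube-root regret.
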